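# How Many Controls Can a Nonparametric Local Projection Handle?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately nonlinear impulse responses can be estimated when the number of controls $p$ is comparable to the sample size $T$ and nothing is sparse. The policy variable is a linear function of the controls plus an independent shock with a regular analytic density $f$. The data are mixing, the controls satisfy a sub-Gaussian concentration condition, and positivity holds. The outcome equation is restricted only by moment bounds and by $s$-smoothness of the average structural function. When $p/T$ is a small constant, the minimax exponent for this function, given $f$, is $s/(1+s\max\{2,\rho\})$, where $\rho$ is the order of growth of $1/f$ as an entire function. If $1/f$ is not entire, no polynomial rate is attainable once $p\log T/T\to\infty$. I also construct an estimator that does not know $f$, is asymptotically normal at the one-dimensional rate, and has a feasible standard error. It allows $p$ up to a small multiple of $T$ if $1/f$ is entire with at most Gaussian growth, and of $T/\log T$ if the same holds only on a strip.

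**Keywords:** Impulse responses, local projections, many controls, continuous treatments, minimax rates.
**JEL:** C14, C32, C55

## 1 Introduction

This paper asks how many controls a nonparametric local projection can absorb without losing its rate of convergence. Huang, Jordà, Marcellino and Tornese (2026) estimate the average structural function (ASF) by smoothing the pseudo-outcomes of Kennedy et al. (2017). They obtain the one-dimensional rate provided that the product of two first-step errors is negligible. They also point to the evidence against sparsity in macroeconomic data, and their application has 87 controls.

These features are in tension. A dense regression on $p$ controls has error of order $\sqrt{p/T}$. Even with two such parametric first steps, the product condition for the rate $T^{-2/5}$ requires $p=o(T^{3/5})$. When $p$ is proportional to $T$, neither first step is consistent.

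I study this regime for a linear policy rule with independent shocks, the structure of both simulation designs in Huang et al. The outcome may depend on the policy and the controls in an arbitrary nonlinear way, and shocks may feed back into future controls. Under mixing, concentration, moment and positivity conditions, the answer is governed by the behavior of $1/f$ in the complex plane, where $f$ is the shock density. There are three results.

First, inference does not require a consistent first step. Suppose that $1/f$ is entire with $|1/f(z)|\le Le^{A|z|^2}$ and is otherwise unknown. Then the ASF can be estimated at the one-dimensional rate, with a normal limit and a simple standard error, for $p$ up to a small multiple of $T$. If $1/f$ has this property only on a strip around the real axis, the same is true for $p$ up to a small multiple of $T/\log T$ (Theorem 1).

Second, I find the exact minimax exponent when $p/T$ is a small constant, for every given analytic density with a regular score. It is
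$$\frac{s}{1+s\max\{2,\rho\}},$$
where $s$ is the smoothness of the ASF and $\rho$ is the order of the entire function $1/f$, with $\rho=\infty$ if $1/f$ is not entire (Theorem 2). Proportionally many controls therefore leave the exponent unchanged if and only if $\rho\le2$.

Third, $T/\log T$ is a true barrier. For every such density whose reciprocal is not entire, no estimator has a polynomial rate when $p\log T/T\to\infty$, even if $f$ is known (Theorem 3). For example, Student shocks with five degrees of freedom allow proportionally many controls. With six degrees of freedom, the largest possible order is $T/\log T$.

Recent semiparametric methods for dynamic effects (Gonçalves et al., 2026; Yu et al., 2026) build on convergent nuisance estimates, as do higher-order dose-response estimators (Bonvini and Kennedy, 2022; Zhang et al., 2026). For dense first steps, Cattaneo et al. (2019) allow $p$ of order $\sqrt T$. Su et al. (2023) reach roughly $T^{2/3}$ for a binary treatment with no outcome model. Chen et al. (2024) treat proportional dimension, but they use generalized linear models for the nuisance functions and independent, Gaussian-type covariates. In time series with feedback, even least squares can be inconsistent in this regime (Mikusheva and Sølvsten, 2024).

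My bias correction is a Taylor expansion whose terms are estimated by U-statistics. This construction is due to Robins et al. (2008), Zhou et al. (2021), Koltchinskii and Li (2023) and, in the form closest to mine, Chang and Kuchibhotla (2026). With independent data, the last paper covers analytic functionals for $p=o(T/\log^2T)$, and Liu et al. (2026) cover bilinear forms for $p\lesssim T/\log^3T$. Their conditions on the regressors differ from mine. Here the logarithms are removed by comparing the whole expansion with a single plug-in evaluated at complex moments.

Entire functions and polynomial approximation are known to govern the estimation of functions of normal means (Stefanski, 1989; Lepski et al., 1999; Cai and Low, 2011). Yan et al. (2026) carry this to averages of a known function of regression coefficients in proportional dimension, and they observe slower rates for fast-growing entire functions. My lower bound borrows moment matching from this literature. Its main task is different, since it must show that the whole sample reveals little about the policy index at any one date, although the shocks are not Gaussian.

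Section 2 gives the intuition. Section 3 presents the model and the estimator, and Section 4 states the theorems. Section 5 applies them to familiar distributions and Section 6 concludes. All proofs are in the Appendix.

## 2 An illustrative example

Let $X_t=M_t+\varepsilon_t$ with $M_t=\gamma'W_t$, and write $r=1/f$. Averaging outcomes near $X_t=x$ with weights $r(X_t-M_t)$ recovers the ASF. Pretend that the first step delivers $M_t+\sqrt v\,e$, where $e$ is an independent standard normal and $v\asymp p/T$. The plug-in weight then estimates a smoothed version of $r$, and this bias does not average out.

A classical remedy in measurement error models is to add imaginary noise (Stefanski, 1989). For a polynomial $q$ and a second standard normal $e'$, rotational symmetry gives
$$\mathbb E\,q\big(u-\sqrt v(e+ie')\big)=q(u).$$
The price depends on the size of $q$ away from the real axis.

Suppose that $r$ is entire of order $\rho>2$, and ignore factors exponential in $k$. Cutting its Taylor series at degree $k$ leaves a bias of $k^{-k/\rho}$. The corrected $k$th power has standard deviation $k^{k/2}$. With bandwidth $b$, the total error is about
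$$b^s+k^{-k/\rho}+\frac{k^{k/2-k/\rho}}{\sqrt{Tb}} .$$
Taking $k^k=Tb$ and balancing gives $T^{-s/(1+s\rho)}$.

This calculation is only a guide. Under feedback, the first-step error is neither centered nor normal, and in practice $f$ is unknown. Nor does the calculation exclude better estimators. The theorems address these points.

## 3 Local projections with many controls

Let $Z_t=(Y_t,X_t,W_t')'$, with a scalar policy variable $X_t$ and controls $W_t\in\mathbb R^p$. Fix a horizon $h$ and a policy level $x$. The sample is $O_t=(Y_{t+h},X_t,W_t)$, $t=1,\dots,T$, and its law may change with $T$. Throughout, $L\ge1$ and $s>0$ are fixed.

### 3.1 Identification

The object of interest is
$$\phi_h(u)=\mathbb E\,\mu_h(u,W_t),\qquad \mu_h(u,w)=\mathbb E[Y_{t+h}\mid X_t=u,W_t=w].$$
Under unconfoundedness, $\phi_h$ is the ASF, and impulse responses are differences of its values.

**Assumption 1 (Policy rule).**

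(a) $X_t=\gamma'W_t+\varepsilon_t$, where $\varepsilon_t$ is independent of $(W_t,Z_{t-1},Z_{t-2},\dots)$. It has a continuous density $0<f\le L$, mean zero, and $\mathbb E\varepsilon_t^4\le L$.

(b) $|\gamma'W_t|\le L$.

Part (b) ensures positivity near $x$. The stabilized weight of Huang et al. is $f_X(X_t)r(\varepsilon_t)$.

Let $\mathcal K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. Put $\mathcal K_b(u)=\mathcal K(u/b)/b$ and $\psi_t=\mathcal K_b(X_t-x)Y_{t+h}$. Integrating over $X_t$ given $W_t$ yields
$$\mathbb E[\psi_t\,r(\varepsilon_t)]=\int\mathcal K_b(u-x)\phi_h(u)\,du=:\phi_h(x)+B_b. \tag{1}$$

### 3.2 Estimation

**Shock densities.** Fix $A>0$. Let $\mathcal F_2$ contain the densities in Assumption 1(a) for which $1/f$ extends to an entire function with $|1/f(z)|\le Le^{A|z|^2}$. Define $\mathcal F_1$ in the same way, but require the extension and the bound only on $|\operatorname{Im}z|\le1/L$. For $f\in\mathcal F_a$, $a\in\{1,2\}$, let
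$$H_f(\omega)=\int\frac{e^{-3Au^2-i\omega u}}{f(u)}\,du,\qquad e_\omega(z)=e^{3Az^2+i\omega z}.$$
Shifting the contour by a distance $y$ gives $|H_f(\omega)|\le Ce^{4Ay^2-y|\omega|}$. Hence
$$|H_f(\omega)|\le Ce^{-2c_0|\omega|^a},\qquad 2c_0=\min\{1/(16A),1/L\}. \tag{2}$$
Set $\Omega=(\log T/c_0)^{1/a}$ and approximate $1/f$ by the entire function
$$r_f=\frac1{2\pi}\int_{-\Omega}^{\Omega}H_f(\omega)e_\omega\,d\omega .$$

**Folds.** Let $\ell=\lceil\log^2T\rceil$, $K=\lceil\log_2T\rceil$ and $n=\lfloor T/(8K\ell)\rfloor$. Cut the first $4Kn\ell$ dates into stretches of length $\ell$ and discard the even-numbered ones. Use $Kn$ of the remaining stretches as a pilot sample, and group the others into $K$ folds of $n$ stretches. The $T_e$ dates after $T/2$ form the evaluation sample.

**Bias correction.** Let $\hat\eta_0$ be the pilot average of $(W_tW_t',W_tX_t)$, and let $\hat\eta_1,\dots,\hat\eta_K$ be the fold averages. For a function $F$ of the pair $(G,g)$, define
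$$\mathcal UF=\sum_{S\subseteq\{1,\dots,K\}}\frac{(K-|S|)!}{K!}\,D^{|S|}F(\hat\eta_0)\big[\hat\eta_k-\hat\eta_0:k\in S\big]. \tag{3}$$
This is a Taylor expansion in which each power is replaced by an average of products over distinct folds. It has at most $2T$ terms. For an entire function $q$, write
$$\mathcal U_tq=\mathcal U\big[(G,g)\mapsto q(X_t-W_t'G^{-1}g)\big].$$
Set $\mathcal U_tq=0$ if the pilot Gram matrix is singular.

**Algorithm: Local Projections with Many Controls**

1. **Estimate the shock law.** Let $\hat\chi(\omega)$ be the evaluation-sample average of $\mathcal U_t[z\mapsto e^{i\omega z}]$. Choose $\hat f\in\mathcal F_a$ to minimize $\int_{-\Omega}^\Omega|\hat\chi-\chi_{\hat f}|$ up to $1/T$, where $\chi_f$ is the characteristic function of $f$.
2. **Construct pseudo-outcomes.** On the evaluation sample, set $\hat\xi_t=\psi_t\,\mathcal U_tr_{\hat f}$.
3. **Average.** Report $\hat\phi_h(x)=T_e^{-1}\sum_t\hat\xi_t$ and $\widehat{\mathrm{se}}=T_e^{-1}(\sum_t\hat\xi_t^2)^{1/2}$.

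Searching over a countable dense subset makes $\hat f$ measurable. The weights do not involve outcomes, so they can be reused across horizons.

## 4 Asymptotic properties

**Assumption 2 (DGP).**

(a) $Z_t$ is strictly stationary and $\beta$-mixing, with $\beta(j)\le T^Le^{-j/L}$.

(b) $\Sigma=\mathbb EW_tW_t'$ is nonsingular. For all $m\ge1$, $|\lambda|\le1/L$ and $u$ with $u'\Sigma u=1$,
$$\mathbb E\exp\Big(\lambda\sum_{t=1}^m\{(u'W_t)^2-1\}\Big)\le e^{L\lambda^2m}.$$

The factor $T^L$ lets the mixing coefficients grow with the dimension. The matrix $\Sigma$ is unknown and may be arbitrarily ill-conditioned. Assumption 2 holds for independent data with sub-Gaussian controls. It also holds for contractive nonlinear VARs with Gaussian innovations (Appendix A.6).

**Assumption 3 (Outcome).**

(a) When $|X_t-x|\le1$, $\mathbb E[Y_{t+h}^4\mid X_t,W_t]\le L$ and $\mathbb E[Y_{t+h}^2\mid X_t,W_t]\ge1/L$.

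(b) The Hölder norm of order $s$ of $\phi_h$ on $[x-1,x+1]$ is at most $L$.

Part (b) gives $|B_b|\le Cb^s$. The regression $\mu_h$ need not be smooth or estimable.

**Theorem 1 (Inference with an unknown shock law).** There is $\kappa>0$, depending only on $(A,L,s)$, with the following property. Take any sequence of laws satisfying Assumptions 1–3 such that either

- $a=2$, $f\in\mathcal F_2$ and $p\le\kappa T$, or
- $a=1$, $f\in\mathcal F_1$ and $p\le\kappa T/\log T$.

If $T^{-c}\le b\le T^{-1/(2s+1)}$ for some $c<1$, then
$$\frac{\hat\phi_h(x)-\phi_h(x)-B_b}{\widehat{\mathrm{se}}}\xrightarrow{d}\mathcal N(0,1),$$
and $\sqrt{Tb}\,\widehat{\mathrm{se}}$ is bounded away from zero and infinity in probability. Assumption 1(b) may be replaced by $\mathbb E\exp\{15A(\gamma'W_t)^2\}\le L$.

The choice $b=T^{-1/(2s+1)}$ gives the rate $T^{-s/(2s+1)}$, and undersmoothing gives valid confidence intervals. The last sentence admits Gaussian controls when the policy is only mildly predictable. For an impulse response between two policy levels that both satisfy Assumption 3, the same proof applies with a difference of two kernels in $\psi_t$.

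I now turn to what any estimator can achieve. Let $R_T(f,p)$ be the infimum of all $\epsilon$ for which some estimator satisfies
$$\mathbb P\big(|\tilde\phi-\phi_h(x)|>\epsilon\big)\le1/4$$
under every law obeying Assumptions 1–3 with density $f$ and $p$ controls. The estimator may use $f$. From here on, $L$ exceeds an absolute constant.

**Assumption 4 (Shock density).** The fixed density $f$ satisfies Assumption 1(a) and is real analytic. Its score envelope $S_f(u)=\sup_{|y|\le2}|(\log f)'(u+y)|$ satisfies $\mathbb Ee^{\lambda S_f(\varepsilon_t)}<\infty$ for all $\lambda$.

If $r=1/f$ extends to an entire function, let
$$\rho=\limsup_{R\to\infty}\frac{\log\log\max_{|z|=R}|r(z)|}{\log R}$$
be its order. Otherwise put $\rho=\infty$.

**Theorem 2 (Minimax exponent).** There is $\kappa_0>0$, depending only on $L$, such that under Assumption 4, for every $0<\kappa\le\kappa_0$,
$$\limsup_{T\to\infty}\frac{\log R_T(f,\lfloor\kappa T\rfloor)}{\log T}=-\frac{s}{1+s\max\{2,\rho\}}.$$
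The right side is zero if $\rho=\infty$. The inequality "$\ge$" holds for every $\kappa\in(0,1]$.

Thus $s/(1+s\max\{2,\rho\})$ is the supremum of the exponents $\alpha$ for which $R_T=O(T^{-\alpha})$. It does not depend on $\kappa\le\kappa_0$.

**Theorem 3 (The $T/\log T$ barrier).** Suppose that Assumption 4 holds and that $1/f$ has no entire extension. If $p_T\le T$ and $p_T\log T/T\to\infty$, then there is no $\alpha>0$ for which $R_T(f,p_T)=O(T^{-\alpha})$.

The lower bounds use independent observations, bounded outcomes and a bounded policy index. They are therefore not caused by persistence or weak overlap.

## 5 Familiar shock distributions

Every density in the table satisfies Assumption 4. Take $s=2$, as in Huang et al.

| Shock law | $1/f$, up to scale | $\rho$ | Exponent for small $p/T$ | Controls allowing the rate $T^{-2/5}$ |
|---|---|---|---|---|
| Gaussian | $e^{u^2/2}$ | 2 | 2/5 | a multiple of $T$ |
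| Logistic | $1+\cosh u$ | 1 | 2/5 | a multiple of $T$ |
| Student, $\nu=5,7,\dots$ | $(\nu+u^2)^{(\nu+1)/2}$ | 0 | 2/5 | a multiple of $T$ |
| Student, other $\nu>4$ | $(\nu+u^2)^{(\nu+1)/2}$ | $\infty$ | 0 | order $T/\log T$, sharp |
| Equal mixture of $\mathcal N(\pm m,1)$, $m\neq0$ | $e^{u^2/2}/\cosh(mu)$ | $\infty$ | 0 | order $T/\log T$, sharp |
| $f\propto e^{-u^4}$ | $e^{u^4}$ | 4 | 2/9 | no fixed multiple of $T$ |

The fourth row has branch points at $\pm i\sqrt\nu$, and the fifth has poles at $\pm i\pi/(2m)$. Both belong to $\mathcal F_1$ for suitable constants. The fifth row shows that an arbitrarily small, fixed departure from normality can destroy every polynomial rate in the proportional regime. The order $T/\log T$ survives such a departure.

## 6 Conclusion

With a linear policy rule and independent shocks, nonparametric local projections can use far more controls than product-rate conditions suggest. Under the assumptions above, the order of $1/f$ determines the minimax exponent with proportionally many controls. A singularity of $1/f$ anywhere in the complex plane limits their number to order $T/\log T$.

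Several questions remain. The constants $\kappa$ and $\kappa_0$ are small and not sharp, and I have not studied finite-sample performance. Outside $\mathcal F_2$, the upper bound in Theorem 2 uses knowledge of $f$. Heteroskedastic shocks and vector-valued policies are not covered.

## Appendix: Proofs

Constants $c,C$ do not depend on $T$ or $p$, and all statements are for large $T$. For a random variable, $\|\cdot\|_j$ is the $L^j$ norm.

### A.1 A moment inequality for the fold expansion

**Lemma 1.** Let $\hat\eta_1,\dots,\hat\eta_K$ be i.i.d. with mean $\eta$ and all moments finite, and put $d_k=\hat\eta_k-\eta$. Let $P$ be a complex polynomial of degree at most $K$, and let $U=\mathcal UP$ with $\hat\eta_0$ fixed. Take independent $\zeta_k$ uniform on the unit circle and set
$$\eta^\zeta=\eta+\frac6K\sum_{k=1}^K\zeta_kd_k,\qquad \eta^\zeta_-=\eta+\frac6K\sum_{k=2}^K\zeta_kd_k .$$
Then
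$$\mathbb E|U|^4\le\mathbb E|P(\eta^\zeta)|^4,\qquad \mathbb E|U-P(\eta)|^2\le\frac{36}K\,\mathbb E\big|DP(\eta^\zeta_-)[d_1]\big|^2 .$$

*Proof.* Expression (3) is symmetric in $\hat\eta_1,\dots,\hat\eta_K$, is affine in each, and equals $P$ when they coincide. By polarization these properties determine it, so we may center it at $\eta$:
$$U=\sum_Su_S,\qquad u_S=\frac{(K-|S|)!}{K!}D^{|S|}P(\eta)[d_k:k\in S].$$
Each $u_S$ has conditional mean zero in each $d_k$, $k\in S$.

Since $K!/(K-j)!\ge(K/e)^j$ and $2e<6$, the number $2^{|S|}|u_S|$ is at most the modulus of the coefficient of $\prod_{k\in S}\zeta_k$ in $P(\eta^\zeta)$. Parseval's identity gives
$$\sum_S4^{|S|}|u_S|^2\le\mathbb E_\zeta|P(\eta^\zeta)|^2. \tag{4}$$

The next step is a version of a standard square-function inequality (O'Donnell, 2014, Section 10.4). For a fixed vector $y$ and a centered random vector $V$ in a Euclidean space, expanding the fourth power gives
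$$\mathbb E|y+V|^4\le|y|^4+8|y|^2\,\mathbb E|V|^2+3\,\mathbb E|V|^4\le\mathbb E|(y,2V)|^4 .$$
Apply this conditionally for $d_1,\dots,d_K$ in turn, with $V$ collecting the terms that involve the current $d_k$. The result is $\mathbb E|U|^4\le\mathbb E(\sum_S4^{|S|}|u_S|^2)^2$. The first claim follows from (4) and Jensen's inequality.

Orthogonality and symmetry give $\mathbb E|U-P(\eta)|^2\le K\sum_{S\ni1}\mathbb E|u_S|^2$. For $S\ni1$, the coefficient used in (4) is also the coefficient of $\prod_{k\in S\setminus\{1\}}\zeta_k$ in $(6/K)DP(\eta_-^\zeta)[d_1]$. Parseval's identity gives the second claim. ∎

### A.2 The corrected weights

In this subsection, $p\le\delta^2T$ and $1/\log T\le\delta\le1$. We first make three reductions.

*Independence.* By Berbee's (1987) coupling, $j$ blocks separated by gaps of length $\ell$ have a joint law within total variation $j\beta(\ell)$ of the product of their laws. Since $T\beta(\ell)\to0$, we treat the retained stretches and the evaluation sample as mutually independent.

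*Truncation.* Choose $y_T$ with $\mathbb P(|\varepsilon_t|>y_T)=T^{-4/3}$. In the pilot and fold moments, replace $\varepsilon_t$ on this event by its conditional mean given the event. This changes the estimator with probability at most $T^{-1/3}$. The new shocks are centered, have no larger variance, and are bounded by $CT^{1/3}$.

*Normalization.* The estimator is invariant to invertible linear changes of $W_t$, so take $\Sigma=I$. Use the coordinates $(G,e)$ with $e=g-G\gamma$. The population moment is then $\eta=(I,0)$, and
$$X_t-W_t'G^{-1}g=\varepsilon_t-W_t'G^{-1}e.$$
Give complex pairs the norm $|(G,e)|=\|G\|_{\rm op}+|e|$.

**Lemma 2.** There is $C_1=C_1(L)$ such that $|\hat\eta_0-\eta|$ and $|K^{-1}\sum_k\zeta_kd_k|$ have $L^{4K}$ norm at most $C_1\delta$, for any fixed $|\zeta_k|\le1$. Moreover, $\mathbb E|\Lambda(d_1)|^2\le C\|\Lambda\|^2K/T$ for every linear functional $\Lambda$.

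*Proof.* Treat the real and imaginary parts of the weights separately. Note that $Kn\ell\asymp T$.

For the matrix part, Assumption 2(b) multiplies across independent stretches. Chernoff's bound and a $1/4$-net of $9^p$ unit vectors show that the operator norm exceeds $C\{\sqrt{(p+y)/T}+(p+y)/T\}$ with probability at most $2e^{-y}$. Since $K\le\delta^2T$, the $L^{4K}$ norm is at most $C\delta$.

For the vector part, use Proposition 3.1 of Giné et al. (2000). For independent centered Euclidean vectors $V_i$ and $j\ge1$, it states that
$$\Big\|\,\Big|\sum V_i\Big|\,\Big\|_j\le C\Big\{\mathbb E\Big|\sum V_i\Big|+\sqrt j\sup_{|u|=1}\Big(\sum\mathbb E(u'V_i)^2\Big)^{1/2}+j\,\big\|\max_i|V_i|\big\|_j\Big\}.$$
Let $V_i$ be the weighted sum of $W_t\varepsilon_t$ over stretch $i$, and let $j=4K$. The summands are martingale differences, so the first two terms are at most $C\sqrt{pT}$ and $C\sqrt{KT}$. Assumption 2(b) with $m=1$ makes $W_t$ sub-Gaussian, so $\||W_t|\|_j\le C\sqrt{pj}$. As $T^{1/j}\le2$, the third term is at most $CK^{3/2}\ell T^{1/3}\sqrt p$. The total is at most $C\delta T$.

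Finally, a unit linear form in the vector part of $d_1$ has variance at most $C/(n\ell)$. By Assumption 2(b) and polarization, so does a unit rank-one form in the matrix part. The dual unit ball of the operator norm is the convex hull of the rank-one forms, which proves the last claim. ∎

From now on, condition on a pilot with $|\hat\eta_0-\eta|\le2C_1\delta$. This event has probability at least $1-2^{-4K}$. Put $C_2=128C_1$, and let $\mathbb E_O$ integrate over the evaluation sample only.

**Lemma 3.** Suppose that $C_2\delta\le1$. Let $\psi_t$ be as in Section 3.1 with $1/T\le b\le 1$, or let $\psi_t=1$ and $b=1$. Suppose that $q$ is entire and
$$\|\psi_t\,q(\varepsilon_t-W_t'\Delta)\|_4\le Mb^{-3/4}\quad\text{for all }\Delta\in\mathbb C^p,\ |\Delta|\le C_2\delta. \tag{5}$$
Then $\xi_t=\psi_t\,\mathcal U_tq$ and its evaluation-sample average $\bar\xi$ satisfy
$$\|\xi_t\|_4\le CMb^{-3/4},\qquad \|\mathbb E_O\xi_t-\mathbb E\psi_tq(\varepsilon_t)\|_2\le\frac{CM\log T}{\sqrt T},\qquad \|\bar\xi-\mathbb E_O\xi_t\|_2\le\frac{CM\log T}{\sqrt{Tb}}.$$

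*Proof.* Put $R=32C_1\delta$. On the complex ball of radius $R$ about $\hat\eta_0$, we have $\|G-I\|_{\rm op}\le1/2$ and $|G^{-1}e|\le C_2\delta$. The function $F(G,e)=\psi_tq(\varepsilon_t-W_t'G^{-1}e)$ is holomorphic there.

Let $P$ be its Taylor polynomial of degree $K$ at $\hat\eta_0$, so that $\xi_t=\mathcal UP$. By Cauchy's formula and Minkowski's inequality, the $j$th homogeneous term at any point $\eta'$ has $L^4(O_t)$ norm at most $Mb^{-3/4}(|\eta'-\hat\eta_0|/R)^j$. Since $\mathbb P(\psi_t\ne0)\le Cb$, its $L^1(O_t)$ norm is at most $CM(|\eta'-\hat\eta_0|/R)^j$.

Let $y$ denote $|\eta^\zeta-\hat\eta_0|/R$ or $|\eta_-^\zeta-\hat\eta_0|/R$. Lemma 2 gives $\|y\|_{4K}\le1/4$, so
$$\Big\|\sum_{j=0}^K(y+1/4)^j\Big\|_4\le2. \tag{6}$$
The first bound follows from (6) and Lemma 1, applied for fixed $O_t$.

Next let $\bar P=\mathbb E_OP$, so that $\mathbb E_O\xi_t=\mathcal U\bar P$. Because $|\eta-\hat\eta_0|\le R/16$,
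$$|\bar P(\eta)-\mathbb E\psi_tq(\varepsilon_t)|\le CM\,16^{-K}\le CM/T.$$
Cauchy's estimate on discs of radius $R/4$ gives $\|D\bar P(\eta_-^\zeta)\|\le(CM/R)\sum_{j\le K}(y+1/4)^j$. This functional is independent of $d_1$. Lemmas 1 and 2 and (6) therefore give
$$\mathbb E|\mathcal U\bar P-\bar P(\eta)|^2\le CM^2/(\delta^2T),$$
which proves the second bound.

For the third, condition on the folds. Autocovariances up to lag $\ell$ are at most $\mathbb E_O|\xi_t|^2\le Cb^{1/2}(\mathbb E_O|\xi_t|^4)^{1/2}$. At a lag $j>\ell$, Davydov's inequality bounds them by $C\beta(j-h)^{1/2}(\mathbb E_O|\xi_t|^4)^{1/2}$. These mixing factors have a sum smaller than any power of $1/T$. Sum over lags and use the first bound. ∎

### A.3 Proof of Theorem 1

Take $\delta^2=\kappa$ if $a=2$ and $\delta^2=\kappa/\log T$ if $a=1$. Put $\nu=1/\{10(2s+1)\}$.

**Step 1: Fourier modes.** For $|\Delta|\le C_2\delta$, the variable $\Xi=|W_t'\Delta|$ is sub-Gaussian with scale $C\delta$. On $\{|X_t-x|\le1\}$,
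$$|e_\omega(\varepsilon_t-W_t'\Delta)|\le C\exp\{\tfrac{27}8A(\gamma'W_t)^2+C\Xi^2+|\omega|\Xi\}.$$
Also $\mathbb E[\psi_t^4\mid W_t]\le Cb^{-3}$. Apply Hölder's inequality with exponents $10/9$ and $10$, using only that $\mathbb Ee^{15A(\gamma'W_t)^2}$ is bounded. For small $\kappa$, this shows that (5) holds for $q=e_\omega$ with $M=Ce^{C_3\delta^2\omega^2}$, where $C_3=C_3(A,L)$. The same bound holds for $\psi_t=1$ and $q(z)=e^{i\omega z}$.

On $|\omega|\le\Omega$ we have $\delta^2\omega^2\le\kappa c_0^{1-2/a}|\omega|^a$. Choose $\kappa$ so small that, on this range,
$$e^{C_3\delta^2\omega^2}\le e^{\nu c_0|\omega|^a}\le T^\nu. \tag{7}$$
By (2) and (7), condition (5) holds for $q=r_f$ with $M=C$.

Fourier inversion and (2) give $|r_f(u)-r(u)|\le Ce^{3Au^2}/T$. Let $\xi_t=\psi_t\,\mathcal U_tr_f$. Lemma 3 and (1) imply
$$\|\xi_t\|_4\le Cb^{-3/4},\qquad \mathbb E_O\xi_t=\phi_h(x)+B_b+o_p\big((Tb)^{-1/2}\big). \tag{8}$$

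**Step 2: The estimated density.** By Lemma 3 and (7),
$$D_0:=\int_{-\Omega}^\Omega|\hat\chi-\chi_f|=O_p(T^{2\nu-1/2}).$$
Let $D=\int e^{-3Au^2}|1/\hat f-1/f|\,du$, so that $\sup|H_{\hat f}-H_f|\le D$. The integral $\int e^{-3Au^2}/(f\hat f)$ is bounded. Cauchy–Schwarz, Fourier inversion and (2) therefore give
$$D^2\le C\int e^{-3Au^2}(f-\hat f)\Big(\frac1{\hat f}-\frac1f\Big)=\frac C{2\pi}\int(\chi_f-\chi_{\hat f})(H_{\hat f}-H_f)\le CD\Big(2D_0+\frac1T\Big)+\frac CT.$$
Hence $D=O_p(T^{2\nu-1/2})$.

By linearity, $|\hat\xi_t-\xi_t|\le D\Upsilon_t$, where $\Upsilon_t=\int_{-\Omega}^\Omega|\psi_t\,\mathcal U_te_\omega|\,d\omega$. Lemma 3 gives $\|\Upsilon_t\|_4\le C\Omega T^\nu b^{-3/4}$, and $\Upsilon_t$ vanishes outside an event of probability $Cb$. It follows that
$$\frac1{T_e}\sum_t|\hat\xi_t-\xi_t|+\Big\{\frac b{T_e}\sum_t(\hat\xi_t-\xi_t)^2\Big\}^{1/2}=O_p(T^{4\nu-1/2})=o_p\big((Tb)^{-1/2}\big).$$
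It therefore suffices to prove the theorem for $\xi_t$.

**Step 3: Normality.** Applying (8) with outcome identically one gives $\mathbb E_O[\mathcal K_b(X_t-x)\,\mathcal U_tr_f]\to1$ in probability. Condition on folds for which this quantity exceeds $1/2$ and $\mathbb E_O\xi_t^4\le C'b^{-3}$. Their probability is arbitrarily close to one for large $C'$.

Assumption 3(a) and Hölder's inequality on the event $|X_t-x|\le b$ give $\mathbb E_O\xi_t^2\asymp1/b$ and $\mathbb E_O|\xi_t|=O(1)$. By Assumption 1(a), two distinct dates both lie in this window with probability at most $Cb^2$. Every autocovariance at a nonzero lag is therefore $O(b^{-3/2}\cdot b)$. With Davydov's inequality beyond lag $\ell$, their absolute sum is $O(\ell b^{-1/2})=o(1/b)$. Thus a sum over any $m$ dates has variance $m\,\mathbb E_O\xi_t^2\,(1+o(1))$.

Split the evaluation sample into alternating blocks of lengths $\ell^2$ and $\ell$. The short blocks contribute a vanishing share of the variance. The long blocks can be coupled to independent ones, and their fourth-moment Lyapunov ratio is $O(\ell^6/(Tb))=o(1)$. This proves the conditional central limit theorem.

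Finally, split the dates into $\ell$ progressions of step $\ell$, and couple each to an independent sequence. By Chebyshev's inequality, the probability that some progression's average of $\xi_t^2$ has relative error above a fixed level is $O(\ell^2/(Tb))+o(1)$. Hence $T_e^{-1}\sum_t\xi_t^2/\mathbb E_O\xi_t^2\to1$ in probability. Together with (8), this proves the theorem. ∎

### A.4 The lower-bound construction

Let $\mathrm{Le}_k$ be the Legendre polynomial of degree $k$. Define
$$J_k(m)=\{\mathrm{Le}_k(2m)-\mathrm{Le}_{k+2}(2m)\}\mathbf 1\{|m|\le\tfrac12\},\qquad D_k(u)=\int J_k(m)\,r(u-m)\,dm.$$
The function $J_k$ is bounded by 2, is $Ck^2$-Lipschitz, and is orthogonal to polynomials of degree below $k$.

**Lemma 4.** Suppose that Assumption 4 holds, $p\le T$ and $p\log T/T\to\infty$. Fix $\tau\in(0,1)$ and $C_*>0$. There is $c>0$ such that, with $v=cp/T$, the following holds for large $T$. If $1/v\le k\le\log^2T$, $0<b\le1$,
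$$Tb\le(kv)^k\qquad\text{and}\qquad \max_{j\le\lceil s\rceil}\ \sup_{|u-x|\le1}|D_k^{(j)}(u)|\le C_*b^s, \tag{9}$$
then $R_T(f,p)\ge\frac12T^{-\tau}|D_k(x)|$.

The proof leaves out one observation and compares two draws from the posterior. Both devices are familiar from the cavity method (see, e.g., Barbier et al., 2019).

*Proof.* **Step 1: Two families of laws.** Take $c\le1/32$, and let the prior $\Pi$ be uniform on $|\gamma|^2=v$. Write $n_v$ for the $\mathcal N(0,v)$ density, and put
$$\vartheta(m)=\max\{1-m^2,T^{-1/4}\},\qquad \Psi=J_k/n_v,\qquad \alpha(u)=T^{-\tau}\alpha_0\big((u-x)/b\big).$$
Here $\alpha_0$ is a fixed smooth bump on $[-1,1]$ with $\alpha_0(0)=1$.

Given $\gamma$, generate i.i.d. auxiliary observations as follows.

- $W_t$ has density $\vartheta(\gamma'w)^8/z_T$ relative to $\mathcal N(0,I_p)$. The constant $z_T\in[1-8v,1]$ does not depend on $\gamma$.
- $X_t=\bar m_t+\varepsilon_t$, where $\bar m_t$ is $m_t=\gamma'W_t$ clipped to $[-1,1]$.
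- $Y_{t+h}=\pm1$. Its conditional mean is zero under the null. Under the alternative it is
$$\mu(X_t,m_t),\qquad \mu(u,m)=\frac{\alpha(u)\Psi(m)}{\vartheta(m)^8f(u-m)}.$$

Since $v\log T\to\infty$, the supremum and Lipschitz constant of $\Psi$ are $T^{o(1)}$. Hence $\mu^2\le v$, and $\mu$ is 1-Lipschitz in $m$.

Now condition each observation on $|m_t|\le1$. This changes the law of the sample by $O(1/T)$ in total variation, and the resulting laws satisfy Assumptions 1–3:

- The policy rule is linear with a bounded index, and $Z_t$ is $h$-dependent.
- The controls are i.i.d. with density at most twice the Gaussian one. Thus $\Sigma$ is bounded below and Assumption 2(b) holds with an absolute constant.
- The ASF is zero under the null. Under the alternative it is $\alpha D_k/z_T'$ for a constant $z_T'\in[3/4,1]$, and by (9) its Hölder norm is $O(T^{-\tau})$.

The two values of $\phi_h(x)$ differ by at least $T^{-\tau}|D_k(x)|$. By Pinsker's inequality, it suffices to show that the Kullback–Leibler divergence between the two auxiliary mixtures tends to zero.

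**Step 2: Likelihood bounds.** Let $p_\gamma$ be the density of one auxiliary observation under the alternative. For $\lambda>1$ and $|\gamma-\tilde\gamma|\le T^{-1/4}$ on the sphere, I claim that
$$\int p_\gamma^\lambda\,p_{\tilde\gamma}^{1-\lambda}\le1+C_\lambda|\gamma-\tilde\gamma|^2, \tag{10}$$
with $C_\lambda$ independent of $c$.

To see this, put $\Lambda=\log(p_\gamma/p_{\tilde\gamma})$ and $y=(\gamma-\tilde\gamma)'W_t$, and work under $p_{\tilde\gamma}$. The three factors of the density contribute to $|\Lambda|$ at most
$$16|y|\min\Big\{T^{1/4},\frac{e^{2T^{1/4}|y|}}{\vartheta(\tilde\gamma'W_t)}\Big\},\qquad \min\{|y|,2\}S_f(\varepsilon_t),\qquad 2|y|.$$
Therefore
$$\Lambda^2e^{\lambda|\Lambda|}\le Cy^2\,\vartheta(\tilde\gamma'W_t)^{-2}\,(1+S_f)^2e^{2\lambda S_f}\,e^{C\lambda T^{1/4}|y|}.$$
The factor $\vartheta^8$ in the density absorbs $\vartheta^{-2}$, and $y\sim\mathcal N(0,|\gamma-\tilde\gamma|^2)$ under the Gaussian measure. By Assumption 4, the expectation is at most $C_\lambda|\gamma-\tilde\gamma|^2$. Claim (10) follows from $\mathbb Ee^\Lambda=1$ and
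$$e^{\lambda\Lambda}\le1+\lambda(e^\Lambda-1)+\lambda^2\Lambda^2e^{\lambda|\Lambda|}.$$

The same inequality gives $\int f(u-y)^2/f(u)\,du\le1+Cy^2$ for $|y|\le1$. Let $p_*$ be the law under which $W_t\sim\mathcal N(0,I_p)$, $X_t\sim f$ and a fair sign $Y_{t+h}$ are independent. Then, again with a constant independent of $c$,
$$\int p_\gamma^2/p_*\le z_T^{-2}(1+Cv)(1+v)\le e^{Cv}. \tag{11}$$

**Step 3: Leaving one date out.** The policy variables and controls have the same law under both mixtures. Let $\mathcal C_t$ contain them for all dates other than $t$, together with the outcomes of observations $1,\dots,t-1$. The chain rule gives
$$\mathrm{KL}\le\sum_t\mathbb E\Big(\mathbb E[\mu(X_t,m_t)\mid\mathcal C_t,X_t,W_t]\Big)^2,$$
with expectations under the alternative mixture.

Fix $t$, and let $P_\gamma$ be the density of $\mathcal C_t$. Define three functions of $\mathcal C_t$:
$$N_w=\int\Psi(\gamma'w)P_\gamma\,d\Pi,\qquad Q_w=\int\vartheta(\gamma'w)^8P_\gamma\,d\Pi,\qquad P=\int P_\gamma\,d\Pi.$$
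On the support of $\alpha$, the density $f(u-\bar m)$ is bounded below. By Bayes' rule, the $t$th summand is at most $CT^{-2\tau}b\,\mathbb E_w\int N_w^2/Q_w$, where $w\sim\mathcal N(0,I_p)$. Since $|N_w|\le T^{o(1)}Q_w$,
$$\int\frac{N_w^2}{Q_w}\le T^\tau\int\frac{N_w^2}{P}+T^{o(1)}\int Q_w\mathbf 1\{P>T^\tau Q_w\}. \tag{12}$$

Below we use the following fact. The cosine $\varrho$ between a uniform direction and an independent one satisfies $\mathbb E\varrho^2=1/p$ and $\mathbb Ee^{p\varrho^2/4}\le\sqrt2$. The second property holds because the even moments of $\sqrt p\,\varrho$ are at most the Gaussian ones.

**Step 4: The first term of (12).** Let $\gamma,\tilde\gamma$ be conditionally independent posterior draws given $\mathcal C_t$, with cosine $\varrho$. Then
$$\mathbb E_w\int N_w^2/P=\mathbb E\,\Gamma(\varrho),\qquad \Gamma(\varrho)=\mathbb E_w[\Psi(\gamma'w)\Psi(\tilde\gamma'w)].$$
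We may regard $\gamma$ as the true parameter and $\tilde\gamma$ as a randomized function of $\mathcal C_t$. If the data came from $p_*$, the two would be independent. Cauchy–Schwarz and (11) therefore give, for small $c$,
$$\mathbb P(|\varrho|>\tfrac12)\le2e^{CTv/2-p/32}\le2e^{-p/64}.$$

For $|\varrho|\le1/2$, we have $\Gamma(\varrho)=\iint J_k(m)J_k(\tilde m)\,\mathcal M(m,\tilde m)\,dm\,d\tilde m$, where
$$\mathcal M(m,\tilde m)=\frac1{\sqrt{1-\varrho^2}}\exp\frac{2\varrho m\tilde m-\varrho^2(m^2+\tilde m^2)}{2v(1-\varrho^2)} .$$
On the complex polydisc of radius $R=\sqrt{kv}\ge1$, we have $|\mathcal M|\le2e^k$. The coefficient of $m^i\tilde m^j$ is thus at most $2e^kR^{-i-j}$. Only terms with $i,j\ge k$ survive integration, and $\int|J_k||m|^i\le2^{1-i}$. Hence
$$|\Gamma(\varrho)|\le32e^k(2R)^{-2k}\le32(kv)^{-k}.$$
As $|\Gamma|\le T^{o(1)}$ always, $\mathbb E\,\Gamma(\varrho)\le32(kv)^{-k}+T^{-4}$.

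**Step 5: The second term of (12).** Take $\lambda=3/\tau$. We may assume $|w|^2\le2p$, since the complement has probability exponentially small in $p$. Write
$$\gamma(y,\theta)=\sqrt v\,\big\{y\,w/|w|+\sqrt{1-y^2}\,\theta\big\}.$$
Under $\Pi$, the cosine $y$ is independent of the unit vector $\theta\perp w$.

The event $|y|\le2/\sqrt p$ has probability at least $3/4$, and on it $|\gamma'w|\le1/2$. Hence $Q_w\ge C^{-1}Q'$, where $Q'$ is the mixture of $P_\gamma$ conditional on this event. Also write $P=P'+P''$, where $P'$ integrates over $|y|\le\log T/\sqrt p$. Then $\int P''\le\sqrt2e^{-(\log T)^2/4}$.

Couple the parameters in $P'$ and $Q'$ by using the same $\theta$. Their squared distance is at most $4v(y^2+4/p)\le T^{-1/2}$. The map $(y_1,y_2)\mapsto y_1^\lambda y_2^{1-\lambda}$ is jointly convex, and discarding data can only lower its integral. Thus (10) gives
$$\int(P')^\lambda(Q')^{1-\lambda}\le\mathbb E\exp\{4cC_\lambda(py^2+4)\}\le C,$$
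provided that $16cC_\lambda\le1$. By Markov's inequality,
$$\int Q_w\mathbf 1\{P>T^\tau Q_w\}\le(2T^{-\tau})^\lambda\int(P')^\lambda Q_w^{1-\lambda}+\int P''\le CT^{-3}.$$

Combining Steps 3–5 with (9) gives $\mathrm{KL}\le CT^{-\tau}\,Tb\,(kv)^{-k}+o(1)\to0$. ∎

### A.5 Proofs of Theorems 2 and 3

We use the classical formula for the order of an entire function $\sum r_jz^j$, namely $\limsup_j j\log j/\log(1/|r_j|)$.

Let $c_k=\int_{-1/2}^{1/2}\mathrm{Le}_k(2m)\,r(x-m)\,dm$. Then $c_k\to0$, so $c_k=\sum_{j\ge0}D_{k+2j}(x)$. Moreover, $r(x-m)=\sum_k(2k+1)c_k\mathrm{Le}_k(2m)$ in $L^2[-\frac12,\frac12]$, and $|\mathrm{Le}_k(z)|\le(2|z|+1)^k$.

If $|D_k(x)|^{1/k}\to0$, this series is entire. By real analyticity it then equals $r(x-\cdot)$ on the whole line. If $|D_k(x)|\le k^{-k/\rho_1}$ for all large $k$, its order is at most $\rho_1$. Consequently:

- **(i)** If $r$ is not entire, then for some $C_0>0$, $|D_k(x)|\ge e^{-C_0k}$ infinitely often.
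- **(ii)** If $0<\rho_1<\rho\le\infty$, then $|D_k(x)|\ge k^{-k/\rho_1}$ infinitely often.

*Proof of Theorem 3.* Fix $\tau\in(0,1)$. Along the sequence in (i), take $T=\lceil e^{C_0k/\tau}\rceil$ and $b=1$. Then $k\asymp\log T$, so $kv\to\infty$ and $(kv)^k\ge T$. The derivative bound in (9) holds because $r$ is smooth. Lemma 4 gives $R_T\ge T^{-2\tau}/2$ for infinitely many $T$, and $\tau$ is arbitrary. ∎

*Proof of Theorem 2, lower bound.* First take $\gamma=0$ and i.i.d. Gaussian controls. Compare sign outcomes with means $0$ and $c\,b^s\alpha_0((X_t-x)/b)$, where $b=T^{-1/(2s+1)}$. The divergence is at most $Cc^2$, so $R_T\gtrsim T^{-s/(2s+1)}$. This settles the case $\rho\le2$.

If $2<\rho<\infty$, choose $0<\rho_1<\rho<\rho_2$ and set $b=k^{-k/(s\rho_2)}$. In the integral defining $D_k^{(j)}$, we may subtract from $r^{(j)}$ its Taylor polynomial of degree $k-1$. Since $r^{(j)}$ has order $\rho$, the remainder is at most $k^{-k/\rho_2}=b^s$ on any fixed bounded set for large $k$. This verifies the derivative bound in (9). If $\rho=\infty$, choose any $\rho_1>0$, and put $1/\rho_2=0$ and $b=1$.

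Along the sequence in (ii), take $T=\lfloor(c\kappa k/2)^k/b\rfloor$, with $c$ from Lemma 4. Then (9) holds and $\log T\sim\{1+1/(s\rho_2)\}\,k\log k$. Lemma 4 gives
$$\limsup_T\frac{\log R_T}{\log T}\ge-\tau-\frac{1/\rho_1}{1+1/(s\rho_2)}.$$
Let $\tau\to0$ and $\rho_1,\rho_2\to\rho$.

*Upper bound.* If $\rho=\infty$, use $R_T\le L$. Otherwise fix $\rho_2>\max\{2,\rho\}$, so that the Taylor coefficients of $r$ satisfy $|r_j|\le Cj^{-j/\rho_2}$. Take $\kappa_0=C_2^{-2}$ and $\delta^2=\kappa$. Let $q=\sum_{j<k}r_jz^j$, and estimate $\phi_h(x)$ by the evaluation-sample average of $\psi_t\,\mathcal U_tq$.

When $\psi_t\ne0$, Assumption 1(b) gives $|\varepsilon_t|\le C$, and so $|q-r|(\varepsilon_t)\le C^kk^{-k/\rho_2}$. Sub-Gaussianity gives $\|C+|W_t'\Delta|\|_{4j}\le C'\sqrt j$. Hence (5) holds with $M=C^kk^{k(1/2-1/\rho_2)}$. By Lemma 3 and (1), the error is
$$O_p\Big(b^s+C^kk^{-k/\rho_2}+\frac{C^kk^{k(1/2-1/\rho_2)}\log T}{\sqrt{Tb}}\Big),$$
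uniformly over the model.

Choose $b=T^{-1/(1+s\rho_2)}$ and the largest $k$ with $k^k\le Tb$. Then $C^k=T^{o(1)}$ and $k^k=(Tb)^{1+o(1)}$. The error is $T^{-s/(1+s\rho_2)+o(1)}$. Let $\rho_2\downarrow\max\{2,\rho\}$. ∎

### A.6 Nonlinear VARs satisfy Assumption 2

Let $S_t=\Phi(S_{t-1})+e_t$ be stationary, where the $e_t$ are i.i.d. $\mathcal N(0,I_{p-1})$, $p\le T$, and $\Phi$ has Lipschitz constant $\varrho<1$. Let $W_t=(1,S_{t-1}')'$, and let $X_t$ and $Y_t$ be functions of $S_t$. Couple two starting points through $j-1$ common innovations and compare the final Gaussian transitions. This shows that the mixing coefficient at lag $j$ is at most $C\sqrt p\,\varrho^{j-1}$, which gives part (a).

Since $\operatorname{Cov}(S_t)\succeq I$, any $u$ with $u'\Sigma u=1$ has slope part of norm at most one. Therefore $F=\{\sum_{t\le m}(u'W_t)^2\}^{1/2}$ is a $(1-\varrho)^{-1}$-Lipschitz function of the innovations, and $\mathbb EF^2=m$. The Gaussian inequality $\mathbb Ee^{V-\mathbb EV}\le\mathbb Ee^{\pi^2|\nabla V|^2/8}$ (Pisier, 1986) gives $\mathbb Ee^{\lambda(F^2-m)}\le\mathbb Ee^{C\lambda^2F^2}$. Finally, $F^2\le2m+2(F-\mathbb EF)^2$, so Gaussian concentration bounds this by $e^{C'\lambda^2m}$ for small $|\lambda|$. This is part (b).
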